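# The Price of Avoiding Over-smoothing at Initialization: A Hypercontractivity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) proposed that the initialization of a deep graph convolutional network (GCN) should stabilize three quantities: the forward signal, the backward signal and the graph embedding variation. We study whether any initialization can do this at all depths. Our main theorem concerns infinitely wide GCNs on vertex-transitive graphs with symmetric features. For every layerwise choice of activations, weight variances and bias variances, preserving the forward signal and the embedding variation forces the backward signal to grow at least like $(1+\eta)^{L/2}$. Here $L$ is the depth and $\eta$ is a hypercontractivity constant of the graph. A periodic construction attains this exponent up to an absolute factor on every such graph with $\eta\le1/4$. On bounded-degree expanders the optimal exponent is of order $1/\log n$, so the spectral gap does not determine it. For zero-bias tanh networks we prove an exponential trade-off on every connected graph, also at finite width. Finally, we show that some hypothesis on the features or the activation is necessary. On regular graphs with a small spectral gap, infinitely wide GELU and SiLU networks with biases can stabilize all three quantities for almost every input.

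## 1 Introduction

In fully connected networks, the choice of initialization largely decides how deep a trainable model can be. At the edge of chaos, both activations and gradients of a wide network keep their size through arbitrarily many layers (Poole et al., 2016; Schoenholz et al., 2017).

Graph convolutional networks (GCNs) face a further obstacle. Repeated aggregation makes the embeddings of different nodes alike, which is called over-smoothing (Li et al., 2018; Oono & Suzuki, 2020). Wang et al. (2025) therefore ask an initialization to control three metrics: forward signal propagation (FSP), backward signal propagation (BSP) and graph embedding variation (GEV). They prove that standard initializations fail this test. Their method SPoGInit then searches numerically for layerwise variances that pass it.

This leaves open whether the object of the search exists as the depth grows. Large variances can prevent over-smoothing (Epping et al., 2024), and a layerwise schedule can alternate between very different regimes. A fixed-point analysis therefore cannot answer the question.

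We answer it by inequalities between the three metrics that hold for all schedules at once. The main idea is to expand the output covariance over trees. The gradient counts the leaves of a tree. Hypercontractivity shows that a deep tree can distinguish nodes only if it has exponentially many leaves.

The paper makes three contributions.

- **A trade-off with the optimal order.** On vertex-transitive graphs with symmetric features, no activations and variances stabilize all three metrics at infinite width (Theorem 3.4). The least possible exponent of gradient growth is comparable to a hypercontractivity constant $\eta$ when $\eta\le 1/4$ (Theorem 4.1). Residual networks avoid this cost only through paths with boundedly many aggregations (Theorem 3.6).
- **Tanh networks on every graph.** For the zero-bias tanh GCN that SPoGInit tunes, an exponential trade-off holds on every connected graph, for every bounded schedule, and at widths independent of the depth (Theorem 3.5).
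- **An initialization that stabilizes all three metrics.** With GELU or SiLU activation, biases and generic features, the goal can be reached at infinite width on regular graphs with a small spectral gap (Theorem 4.2).

## 2 Preliminaries and Background

We write $J$ for the all-ones matrix and $\odot$ for the entrywise product. Appendix A collects further notation.

### 2.1 Graph convolutional networks

**Featured graph.** Let $\mathcal G$ be a connected graph on $n\ge3$ nodes, with a nonzero feature matrix $X\in\mathbb R^{n\times d_0}$. Let $\hat A=\tilde D^{-1/2}(A+I)\tilde D^{-1/2}$, where $A$ is the adjacency matrix and $\tilde D$ is the degree matrix of $A+I$. The eigenvalue $1$ of $\hat A$ is simple. We denote the largest modulus of the other eigenvalues by $\lambda<1$.

**Vanilla GCN** (Kipf & Welling, 2017). With $X^{(0)}=X$, the layers are
$$H^{(l)}=\hat AX^{(l-1)}W^{(l)}+\mathbf 1b^{(l)},\qquad X^{(l)}=\phi_l(H^{(l)}).$$
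The output of the depth-$L$ network is $H^{(L)}\in\mathbb R^{n\times C}$, and we assume $C\ge3$. Each activation $\phi_l$ is locally Lipschitz with a polynomially bounded derivative.

**ResGCN.** Here $X^{(0)}=XW^{(0)}$ and $X^{(l)}=\alpha_l\phi_l(H^{(l)})+\beta_lX^{(l-1)}$, with arbitrary real gates $\alpha_l,\beta_l$. The output is $X^{(L)}W^{(L+1)}$.

### 2.2 Initialization

All parameters are independent centered Gaussians. The entries of $W^{(l)}$ have variance $\sigma_l^2>0$ divided by the fan-in, and those of $b^{(l)}$ have variance $\tau_l^2\ge0$. A *schedule* is a deterministic sequence $(\phi_l,\sigma_l,\tau_l)$. It may depend on the graph and the features. The inequalities of Section 3 also allow it to depend on the depth.

## 3 Theoretical Analysis of Layerwise Initializations

We use the three metrics of Wang et al. (2025), with the backward metric in a form that does not depend on the loss.

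**Forward signal propagation** is measured by $\mathbf M^{(L)}_{\rm FSP}=\mathbb E\|H^{(L)}\|_F^2/\|X\|_F^2$.

**Backward signal propagation** is measured by $\mathbf M^{(L)}_{\rm BSP}=\mathbb E\|\partial H^{(L)}/\partial W^{(1)}\|_F^2$. This equals $\mathbb E\|\partial\ell/\partial W^{(1)}\|_F^2$ when the error $\partial\ell/\partial H^{(L)}$ is independent standard Gaussian noise.

**Graph embedding variation** is measured by $\mathbf M^{(L)}_{\rm GEV}=\mathbb E[\mathrm{Dir}(H^{(L)})/\|H^{(L)}\|_F^2]$, where $\mathrm{Dir}(H)=\operatorname{tr}H^\top(I-\hat A)H$ and $0/0=0$.

At infinite width these metrics are computed from the neural network Gaussian process (NNGP) correspondence. For $h\sim N(0,\Sigma)$, put
$$G_l(\Sigma)=\mathbb E\,\phi_l(h)\phi_l(h)^\top,\qquad \dot G_l(\Sigma)=\mathbb E\,\phi_l'(h)\phi_l'(h)^\top,\qquad \mathcal PF=\hat AF\hat A .$$
The forward and backward recursions are
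$$\begin{aligned}
\Sigma_1&=\tfrac{\sigma_1^2}{d_0}\mathcal P(XX^\top)+\tau_1^2J,&\qquad \Sigma_{l+1}&=\sigma_{l+1}^2\mathcal PG_l(\Sigma_l)+\tau_{l+1}^2J,\\
B_1&=\mathcal P(XX^\top),& B_{l+1}&=\sigma_{l+1}^2\mathcal P\big(\dot G_l(\Sigma_l)\odot B_l\big).
\end{aligned}\tag{1}$$
The columns of $H^{(L)}$ are i.i.d. $N(0,\Sigma_L)$, and $\mathbf M^{(L)}_{\rm BSP}=C\operatorname{tr}B_L$. These recursions are standard (Yang, 2019; Wang et al., 2025). We take them as the definition of the infinite-width metrics.

### 3.1 Theoretical results for vanilla GCN with arbitrary activations

Let $\Gamma$ be a group of automorphisms of $\mathcal G$ that acts transitively on the nodes. Let $\mathcal I$ be the space of matrices with $F_{\gamma a,\gamma b}=F_{ab}$ for all $\gamma\in\Gamma$.

**Definition 3.1.** The features are *symmetric* if $XX^\top$ belongs to $\mathcal I$ and has nonnegative entries.

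One-hot features are symmetric on every vertex-transitive graph. Such graphs include cycles, tori, hypercubes and Cayley expanders.

**Definition 3.2.** Write $\|F\|_r=(n^{-2}\sum_{a,b}|F_{ab}|^r)^{1/r}$. The *hypercontractivity constant* is the largest $\eta\in[0,1]$ such that
$$\|\mathcal PF\|_2\le\|F\|_{2/(1+\eta)}\qquad\text{for all }F\in\mathcal I .$$

**Proposition 3.3.** *Let $\mathcal G$ have degree $\Delta-1$, and let $c_{\rm LS}$ be the log-Sobolev constant of the Markov kernel $\hat A^2$. Then*
$$\frac{1-\lambda^2}{3\log n}\le c_{\rm LS}\le\eta\le\min\Big\{1-\lambda^4,\ \frac{2\log\Delta}{\log n}\Big\}.$$

In particular $\eta$ is positive, and it has order $1/\log n$ on bounded-degree expanders. The proof is in Appendix B. We can now state the main result.

**Theorem 3.4.** *Under the NNGP correspondence, for symmetric features, every schedule and every depth $L$,*
$$\mathbf M^{(L)}_{\rm GEV}\cdot\mathbf M^{(L)}_{\rm FSP}\ \le\ \frac{6\sigma_1^2\log n}{d_0\|X\|_F^2}\,(1+\eta)^{-L/2}\ \mathbf M^{(L)}_{\rm BSP}.$$

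The factor $\sigma_1^2/d_0$ only sets the unit of the first-layer weights, and it is bounded whenever $\mathbf M^{(1)}_{\rm FSP}$ is. A stable forward signal and a stable embedding variation therefore force the gradient to explode exponentially. Equivalently, stable forward and backward signals force exponential over-smoothing. Biases, edge-of-chaos tuning and specially designed activations are all covered. The proof is in Appendix C.1, and Section 4 shows that the exponent has the right order.

### 3.2 Theoretical results for tanh-activated vanilla GCN

We now drop all symmetry and allow finite width. Let $\bar g=\frac1L\sum_{l\le L}\mathbf M^{(l)}_{\rm GEV}$ be the average variation of the networks truncated at depths $1,\dots,L$. We average because, on an irregular graph, one saturating layer near the output can create Dirichlet energy from the degrees alone.

**Theorem 3.5.** *Let $\mathcal G$ be any connected graph and let $XX^\top$ have nonnegative entries. Let $\phi_l=\tanh$, $\tau_l=0$ and $\sigma_l\le\bar\sigma$, with hidden width $d\ge2n$. There are $c,K>0$, depending only on $\mathcal G,X,C,\bar\sigma$, such that the following hold for every $L$.*

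1. *We have*
$$\log\mathbf M^{(L)}_{\rm BSP}\ge\mathbb E\log\|H^{(L)}\|_F^2+cL\bar g^2-K(1+L/\sqrt d).$$
2. *If $\mathcal G$ is regular, then*
$$\log\mathbf M^{(L)}_{\rm BSP}\ge\mathbb E\log\mathrm{Dir}(H^{(L)})+cL-K(1+L/\sqrt d).$$
3. *Under the NNGP correspondence, $\mathbf M^{(L)}_{\rm BSP}\ge e^{cL\bar g^2-K}\mathbf M^{(L)}_{\rm FSP}$. If $\mathcal G$ is regular, then also $\mathbf M^{(L)}_{\rm BSP}\ge e^{cL-K}\mathbf M^{(L)}_{\rm GEV}\mathbf M^{(L)}_{\rm FSP}$.*

*For arbitrary features with $\hat AX\neq0$, the same holds with $b^{(1)}$ in place of $W^{(1)}$ in the backward metric.*

Suppose the expected log-norm of the output is bounded below and the gradient is bounded. Part 1 then gives $\bar g=O(L^{-1/2}+d^{-1/4})$. So in wide tanh networks, no search over bounded layerwise variances can hold the three metrics at fixed levels as the depth grows. The proof, in Appendix C.2, makes no gradient independence assumption.

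### 3.3 Theoretical results for ResGCN

In an infinitely wide ResGCN the backward metric splits as $\sum_{h=0}^L\mathbf M^{(L)}_{{\rm BSP},h}$. The $h$-th term is nonnegative and collects the paths that use $h$ convolutions and $L-h$ skip connections. Metrics now refer to the ResGCN output, and the gradient is taken with respect to $W^{(0)}$.

**Theorem 3.6.** *Under the NNGP correspondence, for symmetric features, every schedule and all gates,*
$$\mathbf M^{(L)}_{\rm GEV}\cdot\mathbf M^{(L)}_{\rm FSP}\le\frac{6\sigma_0^2\log n}{d_0\|X\|_F^2}\sum_{h=0}^L(1+\eta)^{-h/2}\,\mathbf M^{(L)}_{{\rm BSP},h}.$$

If $\sigma_0$ is bounded and all three metrics are stable, a fixed share of the gradient must travel along paths whose number of aggregations is bounded independently of $L$. The proof is in Appendix D.

## 4 Initializations Guided by the Trade-off

We first show that Theorem 3.4 identifies the right graph parameter. Define the *price* $\rho$ of $(\mathcal G,\Gamma)$ as the infimum of
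$$\limsup_{L\to\infty}\frac1L\log\mathbf M^{(L)}_{\rm BSP}$$
over all symmetric features and infinite schedules whose FSP and GEV metrics stay bounded away from zero.

**Theorem 4.1.** *Under the NNGP correspondence, if $\eta<1/2$, then*
$$\frac12\log(1+\eta)\ \le\ \rho\ \le\ \frac{\eta\log3}{1-2\eta}.$$
*The upper bound is achieved with zero biases, constant FSP and periodic GEV.*

As $\eta\to0$, the ratio of the two bounds tends to $2\log3<2.2$. The construction applies the activation $x^3-3x$ about once every $1/\eta$ layers and is linear in between.

One might have expected the price to be $\log\lambda^{-2}$. Near a collapsed state, aggregation shrinks squared node differences by $\lambda^2$, and compensating for this amplifies the constant mode of the gradient by $\lambda^{-2}$. On bounded-degree expanders, Theorem 4.1 beats this exponent by a factor of order $\log n$.

Symmetric features give all nodes the same variance. The next result shows that differences in variance can be used to escape the trade-off.

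**Theorem 4.2.** *Let the activation in every layer be GELU, or let it be SiLU. There is $\lambda_0<1$ such that the following holds under the NNGP correspondence. For every connected regular graph with $\lambda>\lambda_0$ and Lebesgue-almost every $X$, there are bounded variances $(\sigma_l^2,\tau_l^2)_{l\ge1}$ and constants $c,K>0$ with*
$$c\le\mathbf M^{(L)}_{\rm FSP},\ \mathbf M^{(L)}_{\rm BSP},\ \mathbf M^{(L)}_{\rm GEV}\le K\qquad\text{for all }L.$$

The schedule is computed layer by layer. The weight variance holds the gradient fixed. The bias variance switches between two levels, one that amplifies differences between node variances and one that damps them. Long cycles satisfy the hypothesis, so Theorem 3.4 is false without a condition on the features. Both theorems are proved in Appendix E.

## 5 Related works

**Over-smoothing in GCNs.** Oono & Suzuki (2020) and Cai & Wang (2020) bound node variation by products of weight norms, and Arroyo et al. (2025) use products of layerwise Lipschitz constants. Such products can grow exponentially while the actual gradient stays bounded. DeZoort & Hanin (2023) prove over-smoothing for zero-bias ReLU networks at finite width, for all weight variances. Wang et al. (2025) treat ReLU networks, tanh networks with $\sigma^2\le1$ and linear ResGCNs, each with one variance for all layers. Epping et al. (2024) locate a non-over-smoothing phase by linearizing at the collapsed state. Chen et al. (2025) compute over-smoothing rates for linear residual networks. We know of no earlier inequality between the three metrics that holds for all activations and schedules.

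**Signal propagation.** Xiao et al. (2018) found by linearization that nonconstant Fourier modes decay in critical convolutional networks. Theorem 3.4 can be read as a global counterpart. The tension between nonlinearity and gradient size behind Theorem 3.5 was discussed for ordinary networks by Philipp et al. (2017). The instability of the variance map of GELU and SiLU, which Theorem 4.2 exploits, is described by Roberts et al. (2022). Zhu et al. (2026) use pattern-forming instabilities against over-smoothing by changing the architecture.

**Proof techniques.** The Hermite expansion of network kernels follows Daniely et al. (2016), and its reading as a branching process is due to Liang & Tran-Bach (2020). The functional in Appendix C.1 is a variant of the Rényi-divergence parameter of Bun & Steinke (2016). The passage from log-Sobolev inequalities to discrete-time hypercontractivity goes back to Miclo (1997), and our use of interpolation follows Diaconis & Saloff-Coste (1996). Gaussian conditioning on the forward pass is standard (Yang, 2019). A classical analogue of our trade-off is the instability of nonconstant equilibria of scalar reaction–diffusion equations (Casten & Holland, 1978).

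## 6 Limitations and future works

All results concern initialization and say nothing about training. Only Theorem 3.5 covers finite width. Its constants depend on the graph and its width exceeds $n$, so it does not contradict the finite-depth experiments of Wang et al. (2025). The construction in Theorem 4.1 chooses the features to suit the graph.

In Theorem 4.2 the stable level of GEV may be small. The schedule is also finely tuned, since errors in the mean variance grow by about $1/\lambda$ per layer. We do not know whether a robust finite-width version exists. The case of tanh with biases and general features also remains open.

## 7 Conclusion

For infinitely wide vanilla GCNs on symmetric inputs, avoiding over-smoothing costs exponential gradient growth, and a hypercontractivity constant sets the optimal exponent. Wide zero-bias tanh networks pay an exponential cost on every graph. The cost can be avoided outside these settings, for example by storing the differences between nodes in their variances.

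# Appendix

## A Supplemental notation

For matrices, $\le$, $|F|$, $F^{\odot k}$ and $f(F)$ are entrywise, and $\preceq$ is the positive semidefinite (PSD) order. Let $u>0$ be the unit vector with $\hat Au=u$, and let $\Pi=I-uu^\top$. Then
$$(1-\lambda)\Pi\preceq I-\hat A\preceq2\Pi .$$

We also regard $\mathcal P$ as a matrix indexed by pairs of nodes, with entries $\hat A_{aa'}\hat A_{bb'}$. It is symmetric and nonnegative, its diagonal is positive, and some power of it is strictly positive. On a regular graph it is doubly stochastic and $\Pi=I-J/n$.

We use the Gaussian interpolation formula. If $h\sim N(0,\Sigma+sE)$ along a segment of PSD matrices, and $\Psi$ is smooth with polynomially bounded derivatives, then
$$\frac{d}{ds}\mathbb E\Psi(h)=\frac12\sum_{a,b}E_{ab}\,\mathbb E\,\partial_a\partial_b\Psi(h).\tag{2}$$

## B Convolutional kernel

**Lemma B.1.** *Let $H$ have $C\ge3$ i.i.d. columns $N(0,\Sigma)$, with $\Sigma\ne0$. Then*
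$$\frac{3(1-\lambda)}5\,\frac{\operatorname{tr}\Pi\Sigma}{\operatorname{tr}\Sigma}\le\mathbb E\frac{\mathrm{Dir}(H)}{\|H\|_F^2}\le6\,\frac{\operatorname{tr}\Pi\Sigma}{\operatorname{tr}\Sigma}.$$

*Proof.* Assume $\operatorname{tr}\Sigma=1$ and diagonalize $\Sigma=\sum_is_ie_ie_i^\top$. Write $H=\sum_i\sqrt{s_i}\,e_iz_i^\top$ with independent $z_i\sim N(0,I_C)$. Put $\xi_i=\|z_i\|^2$ and $Y=\sum_js_j\xi_j$. Cross terms vanish by the symmetry $z_i\mapsto-z_i$, so the expectation equals
$$\sum_is_i\,e_i^\top(I-\hat A)e_i\ \mathbb E[\xi_i/Y].$$
Convexity of $1/x$ gives $\mathbb E[\xi_i/Y]\le\sum_js_j\mathbb E[\xi_i/\xi_j]\le C/(C-2)\le3$. Cauchy–Schwarz gives $\mathbb E[\xi_i/Y]\ge C^2/\mathbb E[\xi_iY]\ge C/(C+2)\ge3/5$. Now compare $I-\hat A$ with $\Pi$. ∎

*Proof of Proposition 3.3.* Take norms of functions on nodes with respect to the uniform probability measure. By definition, $c_{\rm LS}$ is the largest constant such that
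$$c_{\rm LS}\,\mathrm{Ent}(f^2)\le1-\|\hat Af\|_2^2\quad\text{whenever }\|f\|_2=1,$$
where $\mathrm{Ent}(f^2)=\frac1n\sum_af_a^2\log f_a^2$. Testing on a point mass gives $c_{\rm LS}<1$. Corollary A.4 of Diaconis & Saloff-Coste (1996) gives $c_{\rm LS}\ge(1-2/n)(1-\lambda^2)/\log(n-1)$, which implies the first inequality.

Let $p=2/(1+c_{\rm LS})$ and $\|f\|_2=1$. Jensen's inequality for the weights $f_a^2/n$ gives $\|f\|_p^p\ge\exp(\frac{p-2}2\mathrm{Ent}(f^2))$. Hence
$$\|f\|_p^2\ge e^{-c_{\rm LS}\mathrm{Ent}(f^2)}\ge1-c_{\rm LS}\mathrm{Ent}(f^2)\ge\|\hat Af\|_2^2 .$$
The columns of a matrix in $\mathcal I$ are permutations of one another, so each has the same norms as the matrix. Thus $\|\mathcal PF\|_2\le\|\hat AF\|_2\le\|F\|_p$ for $F\in\mathcal I$, and $\eta\ge c_{\rm LS}$.

For the upper bounds, first take $F=I$. The diagonal entries of $\hat A^2$ equal $1/\Delta$, so $1/(n\Delta^2)\le n^{-(1+\eta)}$. Next take $F=J+\varepsilon E$, where $E$ projects onto an eigenspace of $\hat A$ with eigenvalue $\pm\lambda$. Comparing the terms of order $\varepsilon^2$ gives $\lambda^4\le\frac2{1+\eta}-1\le1-\eta$. ∎

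## C Signal propagation theory for vanilla GCN

### C.1 Proof of Theorem 3.4 (arbitrary activations)

Let $\mathcal K$ be the cone of PSD matrices in $\mathcal I$ with nonnegative entries. It is closed under $\mathcal P$, and under $\odot$ by the Schur product theorem. Every $F\in\mathcal K$ has constant diagonal equal to $\|F\|_\infty$, and it satisfies $F\mathbf 1=n\|F\|_1\mathbf 1$. Consequently
$$F\succeq\|F\|_1J,\qquad\|F\|_r\ge n^{-1/r}\|F\|_\infty,\qquad\operatorname{tr}\Pi F=n(\|F\|_\infty-\|F\|_1).\tag{3}$$

For nonzero $F\in\mathcal K$, define $s(F)\ge0$ by
$$s(F)^2=\sup_{r\ge1}\ \frac1r\log\frac{\|F\|_r}{\|F\|_1}.$$
It vanishes exactly when $F$ is a multiple of $J$. Put $\theta=(1+\eta)^{-1/2}$.

**Lemma C.1.** *For nonzero $F,F_1,F_2\in\mathcal K$:*

1. $s(F)\le\frac12\sqrt{\log n}$;
2. $s(F_1\odot F_2)\le s(F_1)+s(F_2)$;
3. $s(\mathcal PF)\le\theta\,s(F)$;
4. $\operatorname{tr}\Pi F\le2\sqrt{\log n}\ s(F)\operatorname{tr}F$.

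*Proof.* **Part 1.** By (3), $\|F\|_\infty\le n\|F\|_1$. Hence $\|F\|_r\le\|F\|_1^{1/r}\|F\|_\infty^{1-1/r}\le n^{1-1/r}\|F\|_1$. Now use $\frac1r(1-\frac1r)\le\frac14$.

**Part 2.** Write $s_j=s(F_j)$. If some $s_j$ is zero, then $F_j$ is a multiple of $J$ and the claim is clear. Otherwise, the first relation in (3) and the Schur product theorem give $F_1\odot F_2\succeq\|F_1\|_1F_2$. Summing all entries yields
$$\|F_1\odot F_2\|_1\ge\|F_1\|_1\|F_2\|_1 .$$
Hölder's inequality with exponents $r_j=r(s_1+s_2)/s_j$ then gives
$$\log\frac{\|F_1\odot F_2\|_r}{\|F_1\odot F_2\|_1}\le r_1s_1^2+r_2s_2^2=r(s_1+s_2)^2 .$$

**Part 3.** For $r\ge2$, Jensen's inequality and Definition 3.2 give
$$\|\mathcal PF\|_r^{r/2}\le\|\mathcal P(F^{\odot r/2})\|_2\le\|F^{\odot r/2}\|_{2\theta^2}=\|F\|_{r\theta^2}^{r/2}.$$
Let $\Lambda(r)=\log(\|\mathcal PF\|_r/\|\mathcal PF\|_1)$. Since $\|\mathcal PF\|_1=\|F\|_1$ and $r\theta^2\ge1$, we get $\Lambda(r)/r\le\theta^2s(F)^2$ for $r\ge2$. For $1\le r\le2$, interpolation of norms gives $\Lambda(r)\le2(1-\frac1r)\Lambda(2)$. So $\Lambda(r)/r\le\Lambda(2)/2$ in this range.

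**Part 4.** Assume $s=s(F)>0$. By (3), $\log(\|F\|_\infty/\|F\|_1)\le rs^2+(\log n)/r$ for all $r\ge1$. Choose $r=\sqrt{\log n}/s$, which is at least $2$ by part 1. The last relation in (3) and the inequality $1-e^{-x}\le x$ finish the proof. ∎

Call a pair of matrices $(\Sigma,D)$ *controlled* if there are at most countably many nonzero $F_T\in\mathcal K$, and numbers $N_T\ge s(F_T)$, such that
$$\Sigma=\sum_TF_T,\qquad D=\sum_TN_TF_T .$$
In our application $T$ ranges over trees, and $N_T$ is a discounted count of the leaves that carry the input.

**Lemma C.2.** *The pairs $(J,0)$ and $(F,\frac12\sqrt{\log n}\,F)$, for $F\in\mathcal K$, are controlled. So are nonnegative combinations of controlled pairs. If $(\Sigma,D)$ is controlled, then:*

1. *$(\mathcal P\Sigma,\theta\mathcal PD)$ is controlled;*
2. *$(f(\Sigma),f'(\Sigma)\odot D)$ is controlled, for every power series $f(x)=\sum_kc_kx^k$ with $c_k\ge0$ such that $f$ and $f'$ converge at $\|\Sigma\|_\infty$;*
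3. $\operatorname{tr}\Pi\Sigma\le2\sqrt{\log n}\operatorname{tr}D$.

*Proof.* The opening claims follow from the definition and part 1 of Lemma C.1. Claims 1 and 3 follow by applying parts 3 and 4 of that lemma to each $F_T$.

For claim 2, expand
$$f(\Sigma)=c_0J+\sum_{k\ge1}c_k\sum_{T_1,\dots,T_k}F_{T_1}\odot\dots\odot F_{T_k}.$$
Assign the number $0$ to the constant term and $N_{T_1}+\dots+N_{T_k}$ to the others. This is allowed by part 2 of Lemma C.1. The weighted sum is $\sum_kkc_k\Sigma^{\odot(k-1)}\odot D=f'(\Sigma)\odot D$. All terms are nonnegative, so the rearrangements are valid. ∎

*Proof of Theorem 3.4.* Suppose $\Sigma_l\in\mathcal K$ has diagonal $q>0$. Let $a_k$ be the coefficients of $z\mapsto\phi_l(\sqrt q\,z)$ in the orthonormal Hermite basis. Mehler's formula gives
$$G_l(\Sigma_l)=f_l(\Sigma_l),\qquad\dot G_l(\Sigma_l)=f_l'(\Sigma_l),\qquad f_l(x)=\sum_{k\ge0}a_k^2(x/q)^k.\tag{4}$$
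Both series converge at $q$, because $\phi_l$ and $\phi_l'$ are square integrable against the Gaussian measure.

We claim that
$$\Big(\Sigma_l,\ \tfrac12\sqrt{\log n}\ \theta^l\,\tfrac{\sigma_1^2}{d_0}B_l\Big)$$
is controlled for every $l$. For $l=1$ this follows from $XX^\top\in\mathcal K$ and claim 1 of Lemma C.2. The inductive step follows from (1), (4) and claims 2 and 1. In the degenerate case $q=0$, the controlled pair is $(0,0)$, so the next pair is a multiple of $(J,0)$.

Claim 3 now gives
$$\operatorname{tr}\Pi\Sigma_L\le(\log n)\,\theta^L\,\frac{\sigma_1^2}{d_0}\operatorname{tr}B_L .$$
By Lemma B.1, $\mathbf M^{(L)}_{\rm GEV}\mathbf M^{(L)}_{\rm FSP}\le6C\operatorname{tr}(\Pi\Sigma_L)/\|X\|_F^2$. Since $\mathbf M^{(L)}_{\rm BSP}=C\operatorname{tr}B_L$, the theorem follows. ∎

### C.2 Proof of Theorem 3.5 (tanh activation)

In this subsection $\phi=\tanh$. The constants $c,K>0$ depend only on $\mathcal G,X,C,\bar\sigma$ and may change from line to line.

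Given the earlier layers, the columns of $H^{(l)}$ are i.i.d. $N(0,\Sigma_l)$, where now
$$\Sigma_{l+1}=\sigma_{l+1}^2\mathcal P\hat G_l,\qquad\hat G_l=X^{(l)}X^{(l)\top}/d .$$
Put $Q_l=\operatorname{tr}\Sigma_l$. Then $Q_l\le K$, because $|\phi|\le1$. Also $Q_l>0$ almost surely. Indeed, a nonzero $h$ in the range of $\hat A$ has $h^\top\phi(h)>0$, so $\hat A\phi(h)\ne0$.

Let $B_1=\mathcal P(XX^\top)$ for the weight gradient, and $B_1=J$ for the bias gradient. In each case $B_1$ is PSD, nonzero and entrywise nonnegative.

**Lemma C.3.** *Let $\Sigma$ be PSD with $Q=\operatorname{tr}\Sigma\le K$. There is a matrix $g$ with $G(\Sigma)=g\odot\Sigma$ and*
$$e^{-2Q}J\le g\le\dot G(\Sigma)\le J .$$
*Moreover, $\log(\dot G_{aa}/g_{aa})\ge cQ^2$ for some node $a$.*

*Proof.* Fix the variances $q_a=\Sigma_{aa}$ and $q_b=\Sigma_{bb}$. Let $k(x)=\mathbb E\phi'(h_a)\phi'(h_b)$ when the covariance is $x$. The function $k$ is even, and $k'(x)=\mathbb E\phi''(h_a)\phi''(h_b)$ by (2).

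This derivative is nonnegative for $x\ge0$. To see this, note that $\phi''$ is odd and negative on $(0,\infty)$, while the Gaussian density satisfies $p(s,t)\ge p(s,-t)$ for $s,t>0$. Degenerate covariances follow by continuity.

Set $g_{ab}=\int_0^1k(t\Sigma_{ab})\,dt$. Since $\phi$ is odd, (2) gives $G_{ab}=g_{ab}\Sigma_{ab}$. Monotonicity gives $k(0)\le g_{ab}\le\dot G_{ab}\le1$. Since $\phi'(x)\ge e^{-x^2}$, Jensen's inequality gives $k(0)\ge e^{-q_a-q_b}$.

For the last claim, assume $Q>0$ and choose $a$ with $q=q_a\ge Q/n$. In the Hermite notation of (4), $a_0=0$, and so
$$q\dot G_{aa}-G_{aa}=\sum_k(k-1)a_k^2\ge2a_3^2=\tfrac13q^3\big(\mathbb E\phi'''(h_a)\big)^2 .$$
The quantity $\mathbb E\phi'''(h_a)=\mathbb E[h_a\phi''(h_a)]/q$ is negative, is continuous in $q$, and tends to $-2$ as $q\to0$. It is therefore bounded away from zero for $q\le K$. Since $G_{aa}\le q$, we get $\dot G_{aa}/g_{aa}=q\dot G_{aa}/G_{aa}\ge1+cq^2$. ∎

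From now on, $g_l$ and $\dot G_l$ denote these matrices at $\Sigma_l$.

**Lemma C.4.** *There are random PSD matrices $\tilde G_l$ and random $\varepsilon_l\ge0$, with $\mathbb E\varepsilon_l\le K/\sqrt d$, such that*
$$|\hat G_l-G(\Sigma_l)|\le\varepsilon_lQ_lJ,\qquad\tilde G_l\ge e^{-\varepsilon_l}\dot G_l,\qquad\mathbf M^{(L)}_{\rm BSP}\ge C\,\mathbb E\operatorname{tr}\tilde B_L,$$
*where $\tilde B_1=B_1$ and $\tilde B_{l+1}=\sigma_{l+1}^2\mathcal P(\tilde G_l\odot\tilde B_l)$.*

*Proof.* **The gradient.** Perturb the first-layer parameter in an independent standard Gaussian direction, and let $V^{(l)}$ be the derivative of $H^{(l)}$. Then $\mathbf M^{(L)}_{\rm BSP}=\mathbb E\|V^{(L)}\|_F^2$. The columns of $V^{(1)}$ are i.i.d. $N(0,B_1)$, and
$$V^{(l+1)}=\hat A\big(\phi'(H^{(l)})\odot V^{(l)}\big)W^{(l+1)}.$$

Let $P_l$ be the orthogonal projector of $\mathbb R^d$ onto the row space of $\hat AX^{(l)}$. Its rank is at most $n$. Replace each $W^{(l+1)}$ by $P_lW^{(l+1)}+(I-P_l)\tilde W^{(l+1)}$, where $\tilde W$ is an independent copy of the weights. This changes neither the joint law of the weights nor the forward pass.

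Expand $V^{(L)}$ according to the set of layers in which $\tilde W$ is used. Conditionally on $W$, the terms are orthogonal in $L^2$. We obtain a lower bound by keeping only the term that uses $\tilde W$ in every layer. By induction, its columns at layer $l$ are conditionally uncorrelated, with second moment $\tilde B_l$, where
$$\tilde G_l=\frac1d\sum_{k=1}^d\big(1-(P_l)_{kk}\big)\,\phi'(h_k)\phi'(h_k)^\top$$
and $h_k$ is the $k$-th column of $H^{(l)}$. This proves the third inequality.

**The errors.** Let $\varepsilon_l$ be the least nonnegative number satisfying the first two inequalities, and condition on the earlier layers. Since $|\phi(x)|\le|x|$, each entry of $\hat G_l$ has variance at most $3Q_l^2/d$. This handles the first inequality.

For the second, fix $a,b$, and let $\bar y$ be the average of $\phi'(h_{ak})\phi'(h_{bk})$ over $k$. Its mean is $(\dot G_l)_{ab}\ge c$ and its variance is at most $1/d$. We have
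$$(\tilde G_l)_{ab}\ge\bar y-\frac nd,\qquad(\tilde G_l)_{ab}\ge\frac12\exp\Big(-\frac2d\sum_k(h_{ak}^2+h_{bk}^2)\Big).$$
The second bound is Jensen's inequality for the weights $1-(P_l)_{kk}\in[0,1]$, whose sum is at least $d/2$.

Let $\ell=\log^+((\dot G_l)_{ab}/(\tilde G_l)_{ab})$. On the event $\bar y-n/d\ge\frac12(\dot G_l)_{ab}$, the first bound gives $\ell\le K(|\bar y-(\dot G_l)_{ab}|+n/d)$. The complementary event has probability at most $K/d$ by Chebyshev's inequality. The second bound gives $\mathbb E\ell^2\le K$. By Cauchy–Schwarz, $\mathbb E\ell\le K/\sqrt d$. Summing over $a,b$ finishes the proof. ∎

Consider matrices $w_1,\dots,w_{L-1}$ with entries in $[c,1]$. Give a sequence $x_1,\dots,x_L$ of node pairs the weight $\prod_{l<L}w_l(x_l)\mathcal P(x_l,x_{l+1})$, and let $Z(w)$ be the total weight. Define the forward and backward partial sums by
$$S_1=J,\quad S_{l+1}=\mathcal P(w_l\odot S_l),\qquad Y_L=J,\quad Y_l=w_l\odot\mathcal PY_{l+1}.$$

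**Lemma C.5.** *Within each $S_l$ and each $Y_l$, all entries agree up to a factor $K$. Under the normalized weights, $x_l$ equals any given pair with probability at least $c$.*

*Proof.* Fix $k$ such that $\mathcal P^k$ is strictly positive. Any $k$ consecutive steps of either recursion form a linear map whose coefficients all lie in $[c,K]$. This gives the first claim after at least $k$ steps. After fewer steps, the entries themselves lie in $[c,K]$. The probability that $x_l=x$ is proportional to $S_l(x)Y_l(x)$, which gives the second claim. ∎

*Proof of Theorem 3.5.* Put $\Lambda=\prod_{l=2}^L\sigma_l^2$ and $\mathcal E=\sum_{l<L}\varepsilon_l$. We first prove four inequalities for each realization of the forward pass:
$$\operatorname{tr}\tilde B_L\ge c\Lambda e^{-\mathcal E}Z(\dot G),\qquad Q_L\le K\Lambda e^{K\mathcal E}Z(g),\tag{5}$$
$$Z(\dot G)\ge Z(g)\exp\Big(c\sum_{l<L}Q_l^2\Big),\qquad Z(\dot G)\ge c\exp\Big(-2\sum_{l<L}Q_l\Big).\tag{6}$$

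For the first, take $w=\dot G$. Since $\tilde B_L$ is PSD,
$$n\operatorname{tr}\tilde B_L\ge\mathbf 1^\top\tilde B_L\mathbf 1\ge\Lambda e^{-\mathcal E}\sum_xY_1(x)B_1(x).$$
By Lemma C.5, the last sum is at least $cZ(\dot G)$.

For the second, take $w=g$ and suppose $|\Sigma_l|\le t_lS_l$. This holds for $l=1$ with $t_1=Q_1$. By Lemma C.5, $Q_lJ\le Kt_l\,g_l\odot S_l$. Hence $|\hat G_l|\le(1+K\varepsilon_l)t_l\,g_l\odot S_l$, and we may take $t_{l+1}=\sigma_{l+1}^2(1+K\varepsilon_l)t_l$.

For the third, $Z(\dot G)/Z(g)$ is the mean of $\prod_l\dot G_l(x_l)/g_l(x_l)$ under the normalized $g$-weights. Every factor is at least $1$. Apply Jensen's inequality to the logarithm. In each layer, keep only the pair $(a,a)$ from Lemma C.3, which has probability at least $c$.

The fourth follows from $\dot G_l\ge e^{-2Q_l}J$ and $\mathcal P^{L-1}J\ge\mathcal P^{L-1}(uu^\top)=uu^\top$.

Now set
$$\mathcal B=\log\mathbf M^{(L)}_{\rm BSP},\qquad y=\frac1L\sum_{l<L}\mathbb EQ_l,\qquad\delta=K(1+L/\sqrt d).$$
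Lemma C.4 and Jensen's inequality give $\mathcal B\ge\mathbb E\log\operatorname{tr}\tilde B_L$. Since $\sum_{l<L}\mathbb EQ_l^2\ge Ly^2$, (5) and (6) yield
$$\mathcal B\ge\mathbb E\log Q_L+cLy^2-\delta,\tag{7}$$
$$\mathcal B\ge\log\Lambda-2Ly-\delta.\tag{8}$$

**Part 1.** Let $r_l=\operatorname{tr}(\Pi\Sigma_l)/Q_l$. Aggregation preserves the energy along $u$ and multiplies the remaining energy by at most $\lambda^2$. Therefore
$$\sigma_{l+1}^2\operatorname{tr}\hat G_l\ge Q_{l+1}\big(1+(1-\lambda^2)r_{l+1}\big).$$
The conditional mean of $\operatorname{tr}\hat G_l$ is at most $Q_l$, so $\mathbb E\log(\operatorname{tr}\hat G_l/Q_l)\le0$. Lemma B.1 gives $\mathbf M^{(l)}_{\rm GEV}\le6\,\mathbb Er_l$. Taking logarithms and summing, we obtain
$$\mathbb E\log Q_L\le\log\Lambda-c_1L\bar g+K$$
for a constant $c_1>0$.

If $y\ge c_1\bar g/4$, use (7). Otherwise combine the last display with (8), and use $\bar g\le2$. In both cases
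$$\mathcal B\ge\mathbb E\log Q_L+cL\bar g^2-\delta.\tag{9}$$
Conditional Jensen gives $\mathbb E\log\|H^{(L)}\|_F^2\le\mathbb E\log Q_L+\log C$, which proves part 1.

**Part 2.** On a regular graph, $\|\Pi h\|^2=\frac1{2n}\sum_{a,b}(h_a-h_b)^2$. Since $\phi$ is 1-Lipschitz,
$$\mathbb E\operatorname{tr}\Pi\Sigma_{l+1}\le\lambda^2\sigma_{l+1}^2\,\mathbb E\operatorname{tr}\Pi\Sigma_l .$$
Thus $\mathbb E\log\operatorname{tr}\Pi\Sigma_L$ is at most $\log\Lambda-2(1-\lambda)L+K$. It is also at most $\mathbb E\log Q_L$. Use (7) if $y\ge(1-\lambda)/2$, and (8) otherwise. This gives
$$\mathcal B\ge\mathbb E\log\operatorname{tr}\Pi\Sigma_L+cL-\delta.\tag{10}$$
Conditional Jensen gives $\mathbb E\log\mathrm{Dir}(H^{(L)})\le\mathbb E\log\operatorname{tr}\Pi\Sigma_L+\log 2C$, which proves part 2.

**Part 3.** Under (1), the same argument applies with deterministic $\Sigma_l$, with $\tilde B_l=B_l$, $\varepsilon_l=0$ and $\delta=K$. The claims follow from (9), (10) and Lemma B.1. ∎

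## D Signal propagation theory for ResGCN

*Proof of Theorem 3.6.* For symmetric features, a channel of $X^{(l)}$ has a constant mean vector $\mu_l\mathbf 1$. Let $\Phi_l$ be its covariance, and let $f_l$ be as in (4). The infinite-width recursions start from $\Phi_0=\sigma_0^2XX^\top/d_0$ and $B_0=XX^\top$. They read
$$\begin{aligned}
\Sigma_l&=\sigma_l^2\mathcal P\Phi_{l-1}+(\sigma_l^2\mu_{l-1}^2+\tau_l^2)J,\\
\Phi_l&=\alpha_l^2\big(f_l(\Sigma_l)-f_l(0)J\big)+\beta_l^2\Phi_{l-1},\\
B_l(z)&=z\,\alpha_l^2\sigma_l^2\,f_l'(\Sigma_l)\odot\mathcal PB_{l-1}(z)+\beta_l^2B_{l-1}(z).
\end{aligned}$$
The backward recursion is the case $z=1$, and the variable $z$ counts convolutions. Thus $\mathbf M^{(L)}_{{\rm BSP},h}$ is the coefficient of $z^h$ in $C\sigma_{L+1}^2\operatorname{tr}B_L(z)$. The output covariance is $\sigma_{L+1}^2(\Phi_L+\mu_L^2J)$.

The series $f_l-f_l(0)$ has nonnegative coefficients. By Lemma C.2 and induction, the pair
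$$\Big(\Phi_l,\ \tfrac12\sqrt{\log n}\,\tfrac{\sigma_0^2}{d_0}B_l(\theta)\Big)$$
is controlled. Claim 3 of that lemma, the identity $\Pi J=0$ and Lemma B.1 give the result. ∎

## E Construction of the initializations

### E.1 Proof of Theorem 4.1 (the optimal exponent)

The lower bound follows from Theorem 3.4. For the upper bound, put $t=\lceil1/(2\eta)\rceil-1$. Then $1\le t<1/(2\eta)$ and $2t\ge1/\eta-2$. Define
$$\mu=\max\{\|\mathcal P^tU\|_4:\ U\in\mathcal I,\ \|U\|_2=1\}.$$

**Step 1: $\mu>1$.** The space $\mathcal I$ consists of all functions on the orbits of node pairs, and $\mathcal P$ is self-adjoint on it. Suppose $\mu\le1$. Duality gives $\|\mathcal P^tF\|_2\le\|F\|_{4/3}$ on $\mathcal I$. This extends to complex $F$, because $|\mathcal P^tF|\le\mathcal P^t|F|$.

Consider the analytic family $T_z=(\mathcal P^2)^{tz/2}$, defined spectrally and set to zero on $\ker\mathcal P$. It is a contraction $L^2\to L^2$ for $\operatorname{Re}z=0$, and a contraction $L^{4/3}\to L^2$ for $\operatorname{Re}z=1$. By the interpolation theorem of Stein (1956), $T_{1/t}$ is a contraction $L^p\to L^2$, where
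$$\frac1p=\frac{1-1/t}{2}+\frac{3}{4t}=\frac12+\frac1{4t}.$$
Since $\|T_{1/t}F\|_2=\|\mathcal PF\|_2$, this gives $\eta\ge1/(2t)$, a contradiction.

**Step 2: some maximizer is PSD.** Let $U$ be a maximizer, and put $U_1=(UU^\top)^{1/2}$ and $U_2=(U^\top U)^{1/2}$. These matrices commute with the permutation matrices of $\Gamma$, so they lie in $\mathcal I$. Both have $\|U_j\|_2=1$. By the singular value decomposition,
$$\begin{pmatrix}U_1&U\\U^\top&U_2\end{pmatrix}\succeq0 .$$
Conjugate by $\hat A^t\oplus\hat A^t$ and take the entrywise fourth power. The result is still PSD. Testing it on the vector $(\mathbf 1,-\mathbf 1)$ gives
$$2\|\mathcal P^tU\|_4^4\le\|\mathcal P^tU_1\|_4^4+\|\mathcal P^tU_2\|_4^4 .$$
Hence $U_1$ is also a maximizer. We replace $U$ by $U_1$.

**Step 3: this maximizer is entrywise positive.** Every maximizer $V$ satisfies the Lagrange condition
$$\mathcal P^t\big((\mathcal P^tV)^{\odot3}\big)=\mu^4V.\tag{11}$$
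Since $\mathcal P^t|U|\ge|\mathcal P^tU|$, the matrix $|U|$ is a maximizer, and this inequality is an equality in every entry. By (11), the support of $|U|$ is closed under steps of $\mathcal P$. So $U$ has no zero entry.

The equality $\mathcal P^t|U|=|\mathcal P^tU|$ forces $U$ to have the same sign at any two pairs joined by a step of $\mathcal P$. Thus $U$ has constant sign, and the sign is positive because $U$ is PSD. Hence $U\in\mathcal K$.

**Step 4: the schedule.** Let $F=\mathcal P^tU$. By (11),
$$\mathcal P^{2t}(F^{\odot3})=\mu^4F .$$
The matrix $F$ is not a multiple of $J$, because $\|F\|_4=\mu>1\ge\|F\|_2$.

Choose $X$ with $XX^\top=\mathcal P^{t-1}U$. These features are symmetric. Take $\phi_l(x)=x^3-3x$ for $l\equiv1\pmod{2t}$, and $\phi_l(x)=x$ otherwise. Set $\tau_l=0$, and choose each $\sigma_l$ so that $\Sigma_l$ has unit diagonal. The FSP metric is then constant.

In a cubic layer, $G_l(\Sigma_l)=6\Sigma_l^{\odot3}$ and $\dot G_l(\Sigma_l)=18\Sigma_l^{\odot2}$. Since $\Sigma_1$ is proportional to $F$, the sequence $\Sigma_l$ has period $2t$. No $\Sigma_l$ equals $J$, since all later ones would then equal $J$. By Lemma B.1, the GEV metric is bounded away from zero.

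Finally, $B_l$ is a scalar multiple of $\Sigma_l$. The scalar triples in each cubic layer and is unchanged in the others. Therefore
$$\rho\le\frac{\log3}{2t}\le\frac{\eta\log3}{1-2\eta}.\qquad∎$$

### E.2 Proof of Theorem 4.2 (GELU and SiLU)

In this proof, $\|\cdot\|$ is the Euclidean or Frobenius norm.

**Step 1: two variance levels.** Both activations are smooth, with bounded derivatives of every positive order. Each equals $x/2$ plus an even function $\beta x^2+O(x^4)$ with $\beta>0$. For $h\sim N(0,m)$, put
$$\psi=\mathbb E\phi(h)^2,\quad\chi=\mathbb E\phi'(h)^2,\quad\omega=\mathbb E\phi(h)\phi''(h),\quad\kappa=1+\omega/\chi .$$
These are smooth functions of $m\ge0$, and Taylor expansion gives
$$\kappa(m)=1+8\beta^2m+O(m^2),\qquad m\chi(m)-\psi(m)=\beta^2m^2+O(m^3).$$
Choose $m_0>0$ such that $\kappa$ is strictly increasing and $\psi<m\chi$ on $(0,m_0]$. Set $\lambda_0=1/\kappa(m_0)$.

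If $\lambda>\lambda_0$, there is $m_*\in(0,m_0)$ with $\lambda\kappa(m_*)=1$. Let $\lambda'$ be the largest eigenvalue modulus of $\hat A$ below $\lambda$, or $0$ if there is none. Take $m_-<m_*<m_+$ close enough to $m_*$ that
$$\tfrac12<\lambda\kappa(m_-)<1<\lambda\kappa(m_+)<2,\qquad\lambda'\kappa(m_\pm)<1,\qquad\psi(m_\pm)/\chi(m_\pm)<m_-.\tag{12}$$

**Step 2: an invariant set.** Write a PSD matrix uniquely as
$$\Sigma=mJ+v\mathbf 1^\top+\mathbf 1v^\top+R,\qquad v\perp\mathbf 1,\quad R=\Pi\Sigma\Pi .$$
Split $v=v_1+v_2$, where $v_1$ is the projection onto the eigenspaces of modulus $\lambda$. Call $(\Sigma,B)$ *$\delta$-good* if $B$ is PSD and entrywise positive, and
$$\delta/2\le\|v_1\|\le2\delta,\qquad\|v_2\|\le\delta,\qquad\|R\|\le\delta^{3/2},\qquad m=\begin{cases}m_+&\text{if }\|v_1\|\le\delta,\\m_-&\text{otherwise.}\end{cases}$$

We show that, for all small $\delta$, one layer with suitable variances maps a $\delta$-good pair to a $\delta$-good pair. Put $E=\Sigma-mJ$, so that $\|E\|=O(\delta)$. By (2),
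$$G_{ab}=\psi+\chi E_{ab}+\tfrac\omega2(E_{aa}+E_{bb})+O(\delta^2),\qquad\dot G_{ab}=\chi+O(\delta).$$

Choose the weight variance
$$\sigma^2=\frac{\mathbf 1^\top B\mathbf 1}{\mathbf 1^\top(\dot G\odot B)\mathbf 1}.$$
Then $\sigma^2\chi=1+O(\delta)$, uniformly in $B$. The next matrix $B'$ is PSD and entrywise positive, and it has the same entry sum as $B$.

The bias does not affect $v'$ or $R'$. Since $E_{aa}=2v_a+R_{aa}$, we have
$$v'=\kappa(m)\hat Av+O(\delta^{3/2}),\qquad R'=\hat AR\hat A+O(\delta^2).$$
For small $\delta$, the strict inequalities in (12) give $\|v_1'\|\in[\delta/2,2\delta]$ and $\|v_2'\|\le\delta$. Also $\|R'\|\le\lambda^2\delta^{3/2}+O(\delta^2)\le\delta^{3/2}$.

Before the bias is added, the mean entry of the new covariance is $\psi(m)/\chi(m)+O(\delta)<m_-$. So a positive bias variance raises it to whichever of $m_\pm$ is required.

**Step 3: entering the set.** For almost every $X$, the vector $XX^\top\mathbf 1$ has a nonzero projection onto the eigenspaces of modulus $\lambda$. Indeed, this projection is a nonzero polynomial map of $X$. For such $X$, we have $X^\top\mathbf 1\neq0$.

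Rescale $\mathcal P^k(XX^\top)$ to have mean entry $m_+$. Its components satisfy
$$\|v_1\|=c_X\lambda^k,\qquad\|v_2\|=O(\lambda'^k),\qquad\|R\|=O(\lambda^{2k}),$$
with $c_X>0$. Fix a large $k$ and put $\delta=\frac43c_X\lambda^k$. Then $\delta$ is small enough for Step 2, the matrix is entrywise positive, and all the norm conditions for goodness hold strictly.

Use zero biases in the first $k$ layers, and choose variances that make $\Sigma_1,\dots,\Sigma_{k-1}$ very small. As $\Sigma\to0$, we have $G(\Sigma)=\Sigma/4+O(\|\Sigma\|^2)$ and $\dot G(\Sigma)=J/4+O(\|\Sigma\|)$. After normalization, $\Sigma_k$ and $B_k$ are therefore as close as we wish to $\mathcal P^k(XX^\top)$. Choose $\sigma_k$ so that $\Sigma_k$ has mean entry $m_+$. Then $(\Sigma_k,B_k)$ is $\delta$-good. By Step 2, so are all later pairs, and the variances stay bounded.

**Step 4: the metrics.** For $L\ge k$, we have $\operatorname{tr}\Sigma_L=nm+O(\delta^{3/2})$ with $m\in\{m_-,m_+\}$. This bounds the FSP metric above and below.

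The matrix $B_L$ is PSD and entrywise positive, with a fixed entry sum $S$. Hence $S/n\le\operatorname{tr}B_L\le S$, which bounds the BSP metric.

Apply Cauchy–Schwarz for the form $\Sigma_L$ to the vectors $v/\|v\|$ and $\mathbf 1/n$. It gives $\|v\|^2\le m\operatorname{tr}R$. Thus $\operatorname{tr}\Pi\Sigma_L\ge\delta^2/(4m_+)$, and Lemma B.1 bounds the GEV metric.

For the finitely many $L<k$, all three metrics are finite. They are positive as well, because a zero $B_L$ would stay zero and a covariance proportional to $J$ would stay so. ∎
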